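# Noise That Scales with the Gradient Cannot Hide It: Recovering Convex Losses from Gradient Norms in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated Classifier-as-Retriever method of Fofonjka et al. (2025), each client can scale its privacy noise to a moving average of its own update norms. Large noise then masks the direction of every update, but the size of the noise reveals the norm. We ask what a server can compute from gradient norms alone. For a smooth convex function on $\mathbb R^d$, we show that one point with gradient norm $\sigma$ suffices to recover the full gradient at any other point, with error $\sigma+\varepsilon$, from $d\cdot\mathrm{poly}(1/\varepsilon)$ norm queries. The linear dependence on $d$ is optimal, and beating $\sigma$ by a constant factor takes exponentially many queries. Convex functions were known to be determined by their gradient norms, but to our knowledge no polynomial-time reconstruction was known. For a softmax head, a relabeling symmetry removes the need for the special point. As a consequence, an active server can recover a client's gradients, with full or sufficiently large batches, in a number of rounds that does not depend on the noise multiplier. With a fixed threshold, that number must grow quadratically in the multiplier.

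## 1 Introduction

Federated learning (FL) with local differential privacy (DP) protects a client by clipping its update and adding Gaussian noise proportional to the clipping threshold. A good threshold is hard to choose in advance, so it is often adapted during training (Andrew et al. 2021). Fofonjka et al. (2025) train an adapter and a classifier head around a frozen language model, and let each client adapt its threshold locally. The threshold follows the client's unperturbed update norms, and the noise follows the threshold.

The threshold is never transmitted, but a Gaussian vector in high dimension reveals its own variance. As the noise multiplier grows, each message therefore loses the direction of the gradient and keeps its length. This might seem a small leak, since it is one number out of $d$.

**Motivation.** A convex function that is bounded below is determined, up to a constant, by the norm of its gradient (Boulmezaoud, Cieutat, and Daniilidis 2018). The cross-entropy loss of a linear head is such a function. However, that theorem uses the norm at every point of $\mathbb R^d$, and solving the underlying eikonal equation on a grid costs exponentially many evaluations. This leaves the following question:

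> *Can gradient directions be computed from polynomially many gradient norms, and does more noise help a client whose noise reveals those norms?*

**Contributions.** We prove the following.

- Given an *anchor*, meaning any point with gradient norm at most $\sigma$, the gradient of a smooth convex function can be recovered anywhere with error $\sigma+\varepsilon$. The algorithm takes polynomial time and a number of norm queries linear in $d$ (Theorem 1).
- Both the error level $\sigma$ and the linear dependence on $d$ are optimal. Some polynomial dependence on $1/\varepsilon$ is also necessary (Theorem 2).
- A server can run the algorithm on the replies of the adaptive DP rule, at a cost independent of the noise multiplier (Theorem 3).
- No anchor is needed for a softmax head (Theorem 4) or a strongly convex loss. The method also covers a class of non-convex losses (Theorem 5).

## 2 Related Work

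### 2.1 Determining a Function from Its Slope

The theorem of Boulmezaoud, Cieutat, and Daniilidis (2018) was extended to non-smooth convex functions by Pérez-Aros, Salas, and Vilches (2021). Daniilidis and Salas (2022) gave a metric version that also uses the values at critical points. Daniilidis and Drusvyatskiy (2023) proved stability under uniform perturbations of the slope. These results give no query bounds. Boulmezaoud, Daniilidis, and Lê (2026) treat the case where a power of the slope is itself convex, which we do not assume.

We borrow a key observation from the 2018 paper (Proposition 3.5 there): along a solution of $\ddot p=\nabla\frac12\|\nabla F\|^2(p)$, the quantity $\|\dot p+\nabla F(p)\|$ cannot decrease. Our Lemma B.3 is a finite-horizon version for approximate solutions. The action functional behind this equation is classical; see Ambrosio, Baradat, and Brenier (2021). Minimizing it numerically is the minimum action method of E, Ren, and Vanden-Eijnden (2004). Our contribution is a global complexity guarantee, although the functional is non-convex. By comparison, grid solvers (Tsitsiklis 1995) are exponential in $d$, and the method of Darbon and Osher (2016) requires a Hamiltonian independent of position.

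### 2.2 Optimization with Weak Oracles

Comparison oracles give gradient directions without magnitudes (Karabag, Neary, and Topcu 2021; Richtárik and Mahran 2026). Our oracle gives the complementary information. We use the spherical estimator of Flaxman, Kalai, and McMahan (2005) in the two-point form of Shamir (2017), and the online-to-non-convex conversion of Cutkosky, Mehta, and Orabona (2023). Kornowski and Shamir (2024) combined these tools to find approximate stationary points at a cost linear in the dimension. We apply that combination in a space of paths.

### 2.3 Data-Dependent Noise

Data-dependent noise scales have long been known to leak information (Nissim, Raskhodnikova, and Smith 2007). Closest to our setting, Hendrikx, Mangold, and Bellet (2024) show that norm-dependent Gaussian noise incurs a privacy loss that more noise does not remove. We show what can be reconstructed from this leak. Gradient inversion attacks (Zhu, Liu, and Han 2019) start from a gradient vector, which is our output. Our results do not apply to Andrew et al. (2021), who privatize the threshold update.

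## 3 Methodology

We recall the client's rule in Sec. 3.1, turn it into an oracle in Sec. 3.2, and describe the reconstruction in Sec. 3.3. Throughout, $F:\mathbb R^d\to\mathbb R$ is one client's loss, and
$$s=\|\nabla F\|,\qquad V=\tfrac12s^2 .$$
A *norm query* at $\theta$ returns $s(\theta)$. We write $\mathrm{clip}_C$ for the projection onto the centered ball of radius $C$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 The Adaptive DP Rule

In round $t$ the server sends $\theta_t$. The client computes $\Delta_t=-\alpha g(\theta_t,\xi_t)$ from a mini-batch $\xi_t$ and returns $\theta_t+Y_t$, where
$$
\begin{aligned}
Y_t&=\mathrm{clip}_{C_t}(\Delta_t)+z\,\varsigma_t\,\mathcal N_t,\qquad \mathcal N_t\sim\mathcal N(0,I_d),\\
\varsigma_t^2&=2(1-\beta)^2C_t^2+2\beta^2\gamma^2\|\Delta_t\|^2,\\
C_{t+1}&=(1-\beta)C_t+\beta\gamma\|\Delta_t\|.
\end{aligned}\tag{1}
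$$
This is the adaptive rule in Algorithm 1 of Fofonjka et al. (2025), with $z$ denoting their $z_\Delta$ and $\beta,\gamma\in(0,1]$. Their fixed rule has $C_t=\varsigma_t=C$. As usual in local DP, the server may choose $\theta_t$ freely. It knows $\alpha,\beta,\gamma,z$ and $C_0$.

### 3.2 Reading the Norm from the Noise

The server sends the same $\theta$ for $k+2$ rounds and keeps the last two replies $Y,Y'$. It estimates $V(\theta)$ by
$$
\hat V(\theta)=\frac{\|Y-Y'\|^2}{4z^2c^2\alpha^2d},\qquad c^2=2\gamma^2\big((1-\beta)^2+\beta^2\big).\tag{2}
$$
The subtraction is meant to cancel the clipped update and keep only the noise. For a radius $\rho$, a *probe* at $y$ is
$$
X(y)=\frac d{2\rho}\big(\hat V(y+\rho\omega)-\hat V(y-\rho\omega)\big)\,\omega,\tag{3}
$$
with $\omega$ uniform on the unit sphere. With exact norm queries we take $\hat V=V$.

### 3.3 From Norms to Directions

Consider paths $p:[0,T]\to\mathbb R^d$ from the target $x$ to the anchor $a$. Let $r=\dot p+\nabla F(p)$ be the deviation from gradient flow. Then
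$$
\frac12\int_0^T\|r\|^2\,dt=\int_0^T\Big(\frac12\|\dot p\|^2+V(p)\Big)dt+F(a)-F(x).\tag{4}
$$
Up to a constant, the right side involves only gradient norms. The server can therefore decrease the left side without knowing $r$.

The reason a local search suffices is easiest to see when $F$ is $C^2$. A stationary path satisfies $\dot r=\nabla^2F(p)\,r$, so $\|r\|$ is non-decreasing and $\|r(0)\|^2\le\frac1T\int\|r\|^2$. A path that moves to $a$ and waits there has $\frac1T\int\|r\|^2\to s(a)^2$ as $T\to\infty$. For any stationary path that does at least as well, $-\dot p(0)$ thus approximates $\nabla F(x)$ with error about $s(a)$. Appendix B makes this quantitative without assuming a continuous Hessian.

## 4 Scalability Remarks for Future Directions

Our results are theoretical, and their exponents in $1/\varepsilon$ are large. They show that increasing $z$ cannot repair rule (1), but they are not a practical attack at the settings of Fofonjka et al. (2025). In particular, we do not cover their batch size of four or several local steps per round.

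Two questions remain open. With a stationary anchor, the optimal exponent of $1/\varepsilon$ lies between $1/2$ and $10$. Also, the joint loss of adapter and head is non-convex, and we do not claim that it satisfies the condition in Theorem 5(ii).

## 5 Complexity Analysis

We give the iteration in Sec. 5.1, the assumptions in Sec. 5.2, and the results in Sec. 5.3. Supporting lemmas and proofs are in the appendices.

### 5.1 Iterate Relations

Let $\|\cdot\|_2$ be the norm of $L^2([0,T];\mathbb R^d)$. Let $\mathcal H=H_0^1([0,T];\mathbb R^d)$ with $\|v\|_{\mathcal H}^2=\|v\|_2^2+\|\dot v\|_2^2$. A *path* is an element of $p_0+\mathcal H$, where
$$p_0(t)=a+(x-a)\frac{\sinh(T-t)}{\sinh T}.$$
The reproducing kernel of $\mathcal H$ is
$$K(t,t')=\frac{\sinh(\min(t,t'))\,\sinh(T-\max(t,t'))}{\sinh T},\qquad K(t,t)\le\tfrac12 .$$
Let $\mathrm{kin}(p)\in\mathcal H$ represent the functional $v\mapsto\int\langle\dot p,\dot v\rangle$. Computing it requires no queries. Our stochastic gradient for (4) is
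$$
G(p)=\mathrm{kin}(p)+T\,K(\cdot,t)\,X(p(t)),\qquad t\sim\mathrm{Unif}[0,T].\tag{5}
$$
Algorithm 1 in Appendix A moves the path using (5), and then outputs
$$\hat g(p)=\frac{x-p(\varepsilon)}{\varepsilon}.\tag{6}$$

### 5.2 Assumptions

**Assumption 1 (Smoothness and convexity).** $F$ is convex and $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Anchor).** We are given points $x,a$ and numbers $\sigma\ge s(a)$ and $S\ge\max(\sigma,L\|x-a\|)$, with $S>0$.

We do not assume that $F$ has a minimizer. The next assumption is needed only when the norms come from rule (1).

**Assumption 3 (Mini-batches).** The $\xi_t$ are i.i.d., each $g(\cdot,\xi)$ is $L$-Lipschitz, and for all $\theta$,
$$\mathbb E\,g(\theta,\xi)=\nabla F(\theta),\qquad\|g(\theta,\xi)\|\le B,\qquad\mathbb E\|g(\theta,\xi)-\nabla F(\theta)\|^2\le\nu^2 .$$

Full batches have $\nu=0$.

### 5.3 Main Results

In all statements, $0<\varepsilon\le1/2$.

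**Theorem 1 (Directions from norms).** *Under Assumptions 1 and 2, a randomized algorithm returns $\hat g$ with*
$$\mathbb E\|\hat g-\nabla F(x)\|\le\sigma+\varepsilon S$$
*using $O\big(d\,(1+\frac{\sigma}{\varepsilon S})\,\varepsilon^{-10}\big)$ norm queries and $\mathrm{poly}(d,1/\varepsilon)$ operations on real numbers.*

*Proof.* By Lemma B.1, Proposition B.5 applies with $\Lambda=4d$. Run it with $\varepsilon$ divided by a large constant. The operation count is justified in Appendix A. ∎

**Theorem 2 (Lower bounds).** *Consider randomized algorithms that make $Q$ norm queries, on instances satisfying Assumptions 1 and 2 with $L=S=1$.*

1. *For $0<\sigma\le1/2$, the worst-case expected error is at least $\sigma(1-2Qe^{-3d/8})$. This holds even if $F$ has a unique minimizer at distance $1$ from $a$.*
2. *For $\sigma=0$, expected error at most $1/10$ requires $Q\ge\frac45(d-1)$.*
3. *For $\sigma=0$, $d\ge2$ and sufficiently small $\varepsilon$, expected error at most $\varepsilon$ requires $Q=\Omega(\varepsilon^{-1/2})$.*

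The proof is in Appendix E.

**Discussion.** The two theorems give a sharp threshold. For fixed $\sigma\in(0,1/2]$ and $\eta\in(0,1)$, error $(1+\eta)\sigma$ costs $O(d)$ queries, whereas error $(1-\eta)\sigma$ costs $e^{\Omega(d)}$. The only exponential obstacle to reconstruction is therefore finding one point with a small gradient. Function values follow from gradients: a Riemann sum with $\lceil1/\varepsilon\rceil$ nodes gives $F(x)-F(a)$ with expected error at most $(\sigma+2\varepsilon S)\|x-a\|$.

For the results on rule (1), set
$$\ell=\frac1\beta\log\Big(\frac{2d}\varepsilon\Big(1+\frac{C_0}{\alpha\gamma B}\Big)\Big).$$

**Theorem 3 (Adaptive versus fixed DP).** *Let Assumptions 1–3 hold with $S\ge B$.*

1. *Suppose the client uses rule (1) with any $z\ge1/\gamma$, and $\nu\le c_0\varepsilon^3S$ for a small absolute constant $c_0$. Then the server can achieve $\mathbb E\|\hat g-\nabla F(x)\|\le\sigma+\varepsilon S$ in*
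$$O\big((d+d^2\nu^2/S^2)\,\varepsilon^{-19}\,\ell\big)$$
*rounds.*
2. *Suppose the client uses the fixed rule, and $d\ge20$. Then expected error $S/10$ requires $\Omega(z^2d)$ rounds in the worst case, even when $\sigma=\nu=0$.*

The proof is in Appendix C. With full batches and the other parameters fixed, the comparison is $O(d\log d)$ rounds for every large $z$ against $\Omega(z^2d)$.

We now specialize to a linear Classifier-as-Retriever. The frozen encoder gives features $h_1,\dots,h_n\in\mathbb R^{d_h}$ with $\|h_j\|\le1$, and the labels $y_j$ range over $N$ documents. The server knows neither the features nor the labels. The head is $W\in\mathbb R^{N\times d_h}$, so $d=Nd_h$, and we use the Frobenius norm. The cross-entropy loss is
$$
F(W)=\frac1n\sum_{j=1}^n\Big(\log\sum_{i=1}^Ne^{(Wh_j)_i}-(Wh_j)_{y_j}\Big).\tag{7}
$$
It satisfies Assumption 1 with $L=1$, and its mini-batch gradients are $1$-Lipschitz and bounded by $B=\sqrt2$.

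**Theorem 4 (Classifier head, without an anchor).** *There is a polynomial $\Psi=\Psi(N,R,1/\varepsilon)$ with the following property. For every dataset and every $W$ with $\|W\|\le R$, the gradient $\nabla F(W)$ of (7) can be estimated with expected error $\varepsilon$ from $d\,\Psi$ norm queries. Under Assumption 3 with $\nu\le1/\Psi$, it can also be estimated from $(d+d^2\nu^2)\,\Psi\,\ell$ rounds of rule (1), for any $z\ge1/\gamma$.*

**Theorem 5 (Other losses).** *Let $\nabla F$ be $L$-Lipschitz.*

*(i) If $F$ is $\mu$-strongly convex, then $O(d\,(L/(\mu\varepsilon))^{10})$ norm queries give $\mathbb E\|\hat g-\nabla F(x)\|\le\varepsilon\|\nabla F(x)\|$, without an anchor.*

*(ii) Suppose $F$ is possibly non-convex and $\nabla^2F\succeq-\chi\|\nabla F\|^2I$ almost everywhere, for some $\chi\ge0$. Given a stationary point $a$ with $\|x-a\|\le R$, error $\varepsilon LR$ can be achieved with probability $0.9$ using $e^{O(\chi LR^2)}\,O(d\,\varepsilon^{-10})$ norm queries.*

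Both theorems are proved in Appendix D. The condition in (ii) holds with $\chi=L/\tau^2$ whenever the Hessian is positive semidefinite on the region $\{s\le\tau\}$.

## 6 Conclusion

Gradient norms determine a smooth convex function in polynomial time, up to the norm at a known anchor, and that accuracy cannot be improved with subexponentially many queries. For a softmax head, no anchor is needed. Hence, with sufficiently large batches, noise calibrated to unperturbed update norms does not hide the head's gradients from an active server, however large the multiplier. The threshold should be fixed or should itself be privatized.

## References

- Ambrosio, L.; Baradat, A.; Brenier, Y. 2021. Γ-convergence for a class of action functionals induced by gradients of convex functions. *Rend. Lincei Mat. Appl.* 32.
- Andrew, G.; Thakkar, O.; McMahan, H. B.; Ramaswamy, S. 2021. Differentially private learning with adaptive clipping. *NeurIPS*.
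- Boulmezaoud, T. Z.; Cieutat, P.; Daniilidis, A. 2018. Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.* 28.
- Boulmezaoud, T. Z.; Daniilidis, A.; Lê, T. M. 2026. A convexity criterion via the De Giorgi slope. arXiv:2606.01154.
- Cutkosky, A.; Mehta, H.; Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Daniilidis, A.; Drusvyatskiy, D. 2023. The slope robustly determines convex functions. arXiv:2303.16277.
- Daniilidis, A.; Salas, D. 2022. A determination theorem in terms of the metric slope. *Proc. AMS* 150.
- Darbon, J.; Osher, S. 2016. Algorithms for overcoming the curse of dimensionality for certain Hamilton–Jacobi equations arising in control theory and elsewhere. *Res. Math. Sci.* 3.
- E, W.; Ren, W.; Vanden-Eijnden, E. 2004. Minimum action method for the study of rare events. *Comm. Pure Appl. Math.* 57.
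- Flaxman, A.; Kalai, A.; McMahan, H. B. 2005. Online convex optimization in the bandit setting. *SODA*.
- Fofonjka, M.; Zehtabi, S.; Behtash, A.; Mauer, T.; Stout, D. 2025. Federated learning with ad-hoc adapter insertions: The case of soft-embeddings for training classifier-as-retriever. arXiv:2509.16508.
- Hendrikx, H.; Mangold, P.; Bellet, A. 2024. The relative Gaussian mechanism and its application to private gradient descent. *AISTATS*.
- Karabag, M. O.; Neary, C.; Topcu, U. 2021. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667.
- Kornowski, G.; Shamir, O. 2024. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR* 25.
- Nissim, K.; Raskhodnikova, S.; Smith, A. 2007. Smooth sensitivity and sampling in private data analysis. *STOC*.
- Pérez-Aros, P.; Salas, D.; Vilches, E. 2021. Determination of convex functions via subgradients of minimal norm. *Math. Program.* 190.
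- Richtárik, P.; Mahran, A. 2026. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- Shamir, O. 2017. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18.
- Tsitsiklis, J. N. 1995. Efficient algorithms for globally optimal trajectories. *IEEE Trans. Autom. Control* 40.
- Zhu, L.; Liu, Z.; Han, S. 2019. Deep leakage from gradients. *NeurIPS*.

## Appendix A: Algorithm

Replacing $F$ by $y\mapsto(L/S^2)F(Sy/L)$ divides gradients by $S$. We may therefore assume $L=S=1$, so that $\sigma\le1$ and $\|x-a\|\le1$.

For a function $f$, write $f_\rho(y)=\mathbb Ef(y+\rho u)$ with $u$ uniform in the unit ball. For $\Lambda\ge1$, call a procedure returning random vectors $X(y)$ *$\Lambda$-admissible* for $F$ if, conditionally on any history,
$$
\|\mathbb EX(y)-\nabla V_\rho(y)\|\le7\rho,\qquad\mathbb E\|X(y)\|^2\le\Lambda\big(s(y)^2+\varepsilon^2\big).
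$$
The parameters are
$$
\kappa=1+\frac\sigma\varepsilon,\quad T=\frac1{\kappa\varepsilon^2},\quad\rho=\varepsilon^3,\quad\delta=\frac\varepsilon{\sqrt T},\quad J=\lceil\varepsilon^{-4}\rceil,\quad M=\lceil\Lambda\kappa\varepsilon^{-6}\rceil .
$$
Note that $1\le\frac2{3\varepsilon}\le T\le\varepsilon^{-2}$, $\ T\sigma^2\le\kappa$, and $\delta^2=\kappa\varepsilon^4\le1$.

**Algorithm 1 (Gradient recovery).**

1. For $j=0,\dots,J-1$, set $p=p_j$ and $D_1=0\in\mathcal H$. Then, for $i=1,\dots,M$:
   - Draw $U_i\sim\mathrm{Unif}[0,1]$, set $\zeta_i=p+U_iD_i$, and update $p\leftarrow p+D_i$.
   - Draw $G_i=G(\zeta_i)$ from (5).
   - Set $D_{i+1}=\mathrm{clip}_{\delta/M}(D_i-\eta_iG_i)$, where $\eta_i=\frac\delta M\big(\sum_{l\le i}\|G_l\|_{\mathcal H}^2\big)^{-1/2}$. If the sum is zero, set $D_{i+1}=D_i$.

   After these $M$ steps, set $p_{j+1}=p$.
2. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and return $\hat g(p_j)$ from (6).

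The paths can be stored exactly. Since $p_0-a$ solves $\ddot v=v$,
$$\mathrm{kin}(p)=p-p_0-\int_0^TK(\cdot,t)(p(t)-a)\,dt .$$
By induction, after $m$ steps every function above has at most $m+1$ pieces of the form $P_1(t)e^t+P_2(t)e^{-t}$, with vector polynomials $P_1,P_2$ of degree at most $m$. All integrals have closed forms. The algorithm thus uses $\mathrm{poly}(d,JM)$ operations on reals, counting exponentials and square roots.

## Appendix B: Lemmas and Proposition

In this appendix $\nabla F$ is $1$-Lipschitz. Convexity is used only where stated. Let $H=\nabla^2F_\rho$.

**Lemma B.1 (Smoothing).** *For every $\rho>0$ the following hold.*

*(i) $F_\rho\in C^2$, $\ \|H\|\le1$, $\ \|\nabla F_\rho-\nabla F\|\le\rho$, and $\|\nabla V_\rho-H\nabla F\|\le\rho$. If $F$ is convex, then $H\succeq0$.*

*(ii) Let $f$ be locally Lipschitz, and $\lambda$-Lipschitz on the ball of radius $\rho$ around $y$. Then (3) with $\hat V=f$ has mean $\nabla f_\rho(y)$ and second moment at most $2d\lambda^2$.*

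*In particular, exact probes with $\rho=\varepsilon^3$ are $4d$-admissible.*

*Proof.* (i) The Hessian $\nabla^2F$ exists almost everywhere and has norm at most $1$. Its ball average is $H$, which is therefore continuous. The bound on $\nabla F_\rho-\nabla F$ follows from the Lipschitz property. Also $\nabla V=\nabla^2F\,\nabla F$ almost everywhere, so
$$\nabla V_\rho(y)-H(y)\nabla F(y)=\mathbb E\big[\nabla^2F(y+\rho u)\big(\nabla F(y+\rho u)-\nabla F(y)\big)\big].$$
This has norm at most $\rho$.

(ii) The mean follows from the divergence theorem. The function $\phi(\omega)=\frac12(f(y+\rho\omega)-f(y-\rho\omega))$ is odd and $\rho\lambda$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb E\phi^2\le\rho^2\lambda^2/(d-1)$. For $d=1$ we have $|\phi|\le\rho\lambda$. In both cases $(d/\rho)^2\,\mathbb E\phi^2\le2d\lambda^2$.

For $f=V$ we may take $\lambda=s(y)+\rho$, which gives the last claim. ∎

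For a path $p$, define
$$r_p=\dot p+\nabla F_\rho(p),\qquad\Phi(p)=\tfrac12\|r_p\|_2^2 .$$
Then $\|r_p-r_{p'}\|_2\le2\|p-p'\|_{\mathcal H}$. The functional $\Phi$ is $C^1$. Differentiating its definition, and also identity (4) for $F_\rho$, gives for $v\in\mathcal H$
$$
\langle\nabla\Phi(p),v\rangle_{\mathcal H}=\int_0^T\langle r_p,\dot v+H(p)v\rangle=\int_0^T\langle\dot p,\dot v\rangle+\langle H(p)\nabla F_\rho(p),v\rangle .\tag{8}
$$
Since $|F_\rho(x)-F_\rho(a)|\le3$ and $T\rho^2\le1$, identity (4) for $F_\rho$ also gives
$$\|\dot p\|_2^2+\int_0^Ts(p)^2=O(1+\Phi(p)).\tag{9}$$

**Lemma B.2 (Stochastic gradient bound).** *With $\Lambda$-admissible probes,*
$$\|\mathbb EG(p)-\nabla\Phi(p)\|_{\mathcal H}\le9\rho\sqrt T,\qquad\mathbb E\|G(p)\|_{\mathcal H}^2=O\big(\Lambda T(1+\Phi(p))\big).$$

*Proof.* Lemma B.1(i) gives $\|\mathbb EX-H\nabla F_\rho\|\le9\rho$. By (8) and the reproducing property,
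$$\langle\mathbb EG(p)-\nabla\Phi(p),v\rangle_{\mathcal H}\le9\rho\int_0^T\|v\|\le9\rho\sqrt T\,\|v\|_{\mathcal H}.$$
Next, $\|\mathrm{kin}(p)\|_{\mathcal H}\le\|\dot p\|_2$ and $K(t,t)\le\frac12$. Hence
$$\mathbb E\|G(p)\|_{\mathcal H}^2\le2\|\dot p\|_2^2+\Lambda T\int_0^T\big(s(p)^2+\varepsilon^2\big).$$
Now use (9) and $T\varepsilon^2\le1$. ∎

The next lemma is the central step. It requires only a small *average* of gradients at nearby paths, so no modulus of continuity of $H$ enters.

**Lemma B.3 (Nearly stationary paths reveal the gradient).** *Let $\zeta_1,\dots,\zeta_M$ be paths within $\mathcal H$-distance $\delta$ of $p$. Put*
$$e=\frac1M\sum_i\nabla\Phi(\zeta_i),\qquad\bar H(t)=\frac1M\sum_iH(\zeta_i(t)).$$
*Suppose $\bar H(t)\succeq-\lambda(t)I$ with $\lambda\ge0$, and let $\Gamma=\exp\int_0^T\lambda$. Then*
$$\|\hat g(p)-\nabla F(x)\|\le\Gamma\Big[(1+4\varepsilon)\sqrt{2\Phi(p)/T}+O\big(\sqrt T\|e\|_{\mathcal H}+\varepsilon\big)\Big].$$
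*For convex $F$ we may take $\Gamma=1$.*

*Proof.* Write $r=r_p$, $r_i=r_{\zeta_i}$, $H_i=H(\zeta_i)$ and $w=\|e\|_{\mathcal H}+2\delta$. Define
$$q=\frac1M\sum_ir_i-\dot e .$$
Then $\|q-r\|_2\le w$ and $\|q-r_i\|_2\le2w$. By (8), for every $v\in\mathcal H$,
$$\int\langle q,\dot v\rangle=-\int\Big\langle\frac1M\sum_iH_ir_i-e,\;v\Big\rangle .$$
So $q$ has an absolutely continuous representative, and
$$\dot q=\bar Hq+\psi,\qquad\psi=\frac1M\sum_iH_i(r_i-q)-e,\qquad\|\psi\|_2\le3w .$$
It follows that $\frac d{dt}\|q\|\ge-\lambda\|q\|-\|\psi\|$ almost everywhere. Integrating,
$$\|q(t)\|\le\Gamma\big(\|q(t')\|+3\sqrt T\,w\big)\qquad\text{for }t\le t'.$$

Choose $t'\in[\varepsilon,T]$ with
$$\|q(t')\|\le\frac{\|q\|_2}{\sqrt{T-\varepsilon}}\le(1+\varepsilon)\frac{\|r\|_2+w}{\sqrt T}.$$
The average of $\|r-q\|$ over $[0,\varepsilon]$ is at most $w/\sqrt\varepsilon\le2\sqrt T\,w$. Therefore
$$
m:=\frac1\varepsilon\int_0^\varepsilon\|r\|\le\Gamma\Big[(1+\varepsilon)\sqrt{2\Phi(p)/T}+O(\sqrt T\,w)\Big].
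$$

Let $R_0=\max_{t\le\varepsilon}\|p(t)-x\|$. Since $\dot p=r-\nabla F_\rho(p)$ and $\|\nabla F_\rho(x)\|\le3$, we have $R_0\le\varepsilon(m+3+R_0)$. Thus $R_0\le2\varepsilon(m+3)$. Finally, $\hat g(p)=\frac1\varepsilon\int_0^\varepsilon(\nabla F_\rho(p)-r)$, so
$$\|\hat g(p)-\nabla F(x)\|\le m+R_0+\rho\le(1+2\varepsilon)m+7\varepsilon .$$
The claim follows because $\sqrt T\delta=\varepsilon$ and $(1+\varepsilon)(1+2\varepsilon)\le1+4\varepsilon$. ∎

Let $e_j=\frac1M\sum_i\nabla\Phi(\zeta_i)$ for the paths $\zeta_i$ of block $j$. These all lie within $\delta$ of $p_j$. The next lemma follows the argument of Cutkosky, Mehta, and Orabona (2023), allowing for bias and for a variance that depends on $\Phi$.

**Lemma B.4 (Action decrement).** *Conditionally on the history before block $j$,*
$$\mathbb E\Phi(p_{j+1})+\delta\,\mathbb E\|e_j\|_{\mathcal H}\le\Phi(p_j)+O(\varepsilon^4)\big(1+\Phi(p_j)/\kappa\big).$$

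*Proof.* All norms and inner products are those of $\mathcal H$. Within the block, $\Phi(\zeta_i)=O(1+\Phi(p_j))$. By Lemma B.2, each $G_i$ has conditional bias at most $b=9\rho\sqrt T$ and second moment at most $\bar G^2=O(\Lambda T(1+\Phi(p_j)))$. Averaging over $U_i$ integrates $\nabla\Phi$ along the $i$-th step, so
$$\mathbb E\Phi(p_{j+1})-\Phi(p_j)=\mathbb E\sum_i\langle\nabla\Phi(\zeta_i),D_i\rangle\le\mathbb E\sum_i\langle G_i,D_i\rangle+\delta b .$$

For any $D$ with $\|D\|\le\delta/M$, non-expansiveness of the projection gives
$$\langle G_i,D_i-D\rangle\le\frac{\|D_i-D\|^2-\|D_{i+1}-D\|^2}{2\eta_i}+\frac{\eta_i}2\|G_i\|^2 .$$
Let $Z=(\sum_i\|G_i\|^2)^{1/2}$. Since $\eta_i$ is non-increasing, the first terms sum to at most $2\delta Z/M$. The second terms sum to at most $\delta Z/M$. Choosing $D$ of length $\delta/M$ opposite to $\sum_iG_i$ yields
$$\sum_i\langle G_i,D_i\rangle\le-\frac\delta M\Big\|\sum_iG_i\Big\|+\frac{3\delta Z}M .$$

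Orthogonality of martingale differences gives $\mathbb E\|\sum_iG_i-Me_j\|\le\sqrt M\bar G+Mb$. Also $\mathbb EZ\le\sqrt M\bar G$. Hence
$$\mathbb E\Phi(p_{j+1})+\delta\,\mathbb E\|e_j\|\le\Phi(p_j)+2\delta b+4\delta\bar G/\sqrt M .$$
Here $\delta b=9\varepsilon^4$, and $\delta\bar G/\sqrt M=O\big(\varepsilon^4\sqrt{(1+\Phi(p_j))/\kappa}\big)$. The claim follows since $\kappa\ge1$. ∎

**Proposition B.5 (Final error).** *With $\Lambda$-admissible probes, Algorithm 1 uses $O(\Lambda\kappa\varepsilon^{-10})$ probes. For its random index $j$,*
$$\mathbb E\,2\Phi(p_j)\le T\sigma^2+O(1),\qquad\sqrt T\,\mathbb E\|e_j\|_{\mathcal H}=O(\varepsilon).\tag{10}$$
*If $F$ is convex, then $\mathbb E\|\hat g-\nabla F(x)\|\le\sigma+O(\varepsilon)$.*

*Proof.* The number of probes is $JM$. The initial path satisfies
$$\|r_{p_0}(t)\|\le\sigma+\rho+\frac{\cosh(T-t)+\sinh(T-t)}{\sinh T}\le\sigma+\rho+3e^{-t}.$$
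Since $T\rho\le1$, this gives $2\Phi(p_0)\le T\sigma^2+O(1)=O(\kappa)$.

By Lemma B.4, each block multiplies $\kappa+\mathbb E\Phi(p_j)$ by at most $1+O(\varepsilon^4)$. Thus $\mathbb E\Phi(p_j)=O(\kappa)$ for all $j\le J$, and the error term in Lemma B.4 has expectation $O(\varepsilon^4)$. Summing over blocks gives
$$\mathbb E\Phi(p_j)\le\Phi(p_0)+O(1),\qquad\delta\sum_{j<J}\mathbb E\|e_j\|_{\mathcal H}=O(\kappa).$$
As $\kappa/(J\delta)\le\delta$, this proves (10).

For convex $F$, Lemma B.3 and Jensen's inequality bound the expected error by
$$(1+4\varepsilon)\sqrt{\sigma^2+O(1/T)}+O(\varepsilon).$$
This is $\sigma+O(\varepsilon)$ because $1/T=\varepsilon^2+\varepsilon\sigma$ and $\sigma\le1$. ∎

## Appendix C: Adaptive DP Analysis

After the normalization of Appendix A, we have $\|g\|\le1$. The parameters $\alpha$ and $\nu$ become $\alpha S$ and $\nu/S$, and we keep their names.

**Lemma C.1 (The noise is an oracle).** *Let Assumption 3 hold, with $z\ge1/\gamma$ and $\nu\le\rho\le1/2$. For some $k=O\big(\beta^{-1}\log(d(1+C_0/(\alpha\gamma))/\rho)\big)$, the probe (2)–(3) satisfies, conditionally on any history,*
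$$\|\mathbb EX(y)-\nabla V_\rho(y)\|\le7\rho,\qquad\mathbb E\|X(y)\|^2=O\big((d+d^2\nu^2)/\rho^2\big).$$

*Proof.* Fix the repeated query $\theta$. Write $\hat V=\|Z\|^2$ with $Z=(Y-Y')/(2zc\alpha\sqrt d)$, and note that $c\ge\gamma$.

*Step 1: forgetting the old threshold.* Extend the mini-batch gradients $g_1,\dots,g_{k+2}$ at $\theta$ by independent copies $g_0,g_{-1},\dots$, and set
$$m_t=\beta\sum_{i\ge1}(1-\beta)^{i-1}\|g_{t-i}\|\in[0,1].$$
Let $Z^\circ$ be defined like $Z$, with thresholds $\alpha\gamma m_t$ and the same batches and Gaussian vectors.

The true threshold never exceeds $\bar C=\max(C_0,\alpha\gamma)$. Both thresholds obey the same recursion, so in the last two rounds they differ by at most $\tau=(1-\beta)^k\bar C$. Clipping is $1$-Lipschitz in the threshold, and $\varsigma_t$ is $\sqrt2$-Lipschitz in it. Hence $\|Z-Z^\circ\|_{L^4}=O(\tau/(\alpha\gamma))$, while $\|Z^\circ\|_{L^4}=O(1)$. The stated $k$ therefore ensures
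$$\big\|\hat V-\|Z^\circ\|^2\big\|_{L^2}\le\rho^2/d .$$

*Step 2: fluctuations.* Given the batches, $Z^\circ\sim\mathcal N(\bar Z,\frac vdI)$, where
$$v=\frac14\sum_{t=k+1}^{k+2}\big(\lambda m_t^2+(1-\lambda)\|g_t\|^2\big)\le\frac12,\qquad\lambda=\frac{(1-\beta)^2}{(1-\beta)^2+\beta^2}.$$
Clipping is also $1$-Lipschitz in its argument. Since $z\gamma\ge1$,
$$\|\bar Z\|\le\frac{\|g_{k+1}-g_{k+2}\|+|m_{k+1}-m_{k+2}|}{2\sqrt d}.$$
Each of $g_t$, $\|g_t\|$ and $m_t$ has variance at most $\nu^2$. Thus $\|\bar Z\|^2=O(1/d)$, $\ \mathbb E\|\bar Z\|^2\le4\nu^2/d$, and $\mathrm{Var}(v)=O(\nu^2)$.

Conditionally on the batches, $\|Z^\circ\|^2$ has mean $v+\|\bar Z\|^2$ and variance $(2v^2+4v\|\bar Z\|^2)/d$. With $\bar v(\theta)=\mathbb Ev$, Step 1 now gives
$$
|\mathbb E\hat V-\bar v(\theta)|\le\frac{5\rho^2}d,\qquad\mathbb E\big(\hat V-\bar v(\theta)\big)^2=O\Big(\frac1d+\nu^2\Big).\tag{11}
$$

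*Step 3: the mean.* Let $\phi_1^2=\mathbb E\|g-\nabla F\|^2$ and $\phi_2^2=\mathrm{Var}\|g\|$. We have $\mathbb Em_t=\mathbb E\|g\|$ and $\mathrm{Var}(m_t)=\frac\beta{2-\beta}\phi_2^2$. Hence
$$\bar v=V+\tfrac12\phi_1^2-\tfrac\lambda2\Big(1-\frac\beta{2-\beta}\Big)\phi_2^2 .$$
Both $\phi_1$ and $\phi_2$ are at most $\nu$. They are $1$-Lipschitz in $\theta$, because centering is a contraction in $L^2$. So $\bar v-V$ is $2\nu$-Lipschitz, and $\bar v$ is $2$-Lipschitz.

By Lemma B.1(ii), the probe built from $\bar v$ has bias at most $2\nu\le2\rho$ and second moment $O(d)$. By (11), replacing $\bar v$ with $\hat V$ adds a vector with mean of norm at most $5\rho$ and second moment $O((d+d^2\nu^2)/\rho^2)$. ∎

**Proof of Theorem 3.** For part 1, Lemma C.1 shows that the probes are admissible with $\Lambda=O((d+d^2\nu^2)\varepsilon^{-8})$. Each costs $2(k+2)=O(\ell)$ rounds. Apply Proposition B.5, using $\kappa=O(1/\varepsilon)$, and divide $\varepsilon$ by a constant.

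For part 2, let $\mathrm{hub}_\tau$ be the Huber function, with $\mathrm{hub}_\tau(0)=0$ and derivative $\mathrm{clip}_\tau$. Let $\mathbf e_1$ be the first basis vector. For a unit vector $w\perp\mathbf e_1$, consider
$$
F_w(\theta)=\mathrm{hub}_1\Big(\frac{\langle\mathbf e_1+w,\theta\rangle}{\sqrt2}\Big),\qquad a=0,\qquad x=\mathbf e_1 .\tag{12}
$$
Here $L=B=S=1$, $\ \sigma=0$, and $\nabla F_w(x)=(\mathbf e_1+w)/2$.

By the Gilbert–Varshamov bound, there are at least $e^{(d-1)/8}$ such vectors $w$ at pairwise distance at least $1$. Draw $w$ uniformly among them. By Markov's inequality, expected error $1/10$ identifies $w$ with probability at least $0.6$.

Given $w$ and the past, each reply has Kullback–Leibler divergence at most $1/(2z^2)$ from $\mathcal N(0,z^2C^2I)$. So $Q$ rounds carry at most $Q/(2z^2)$ nats about $w$. Fano's inequality gives
$$0.6\,\frac{d-1}8\le\frac Q{2z^2}+\log2,$$
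and thus $Q=\Omega(z^2d)$ for $d\ge20$. ∎

## Appendix D: Classifier Heads and Other Losses

**Proof of Theorem 4.** We may assume $R\ge2$. Let $\pi$ be the softmax map. Split $F(W)=\langle b,W\rangle+A(W)$, where
$$
b=\nabla F(0)=\frac1n\sum_j\Big(\frac{\mathbf 1}N-\mathbf e_{y_j}\Big)h_j^\top,\qquad\nabla A(W)=\frac1n\sum_j\Big(\pi(Wh_j)-\frac{\mathbf 1}N\Big)h_j^\top .
$$
The function $A$ is convex and $1$-smooth, and it has the known stationary point $0$. We recover $\nabla A$ first and then $b$.

*Step 1: recovering $\nabla A$.* Let $P$ be a uniformly random cyclic shift of the $N$ rows. We have $\nabla A(PW)=P\nabla A(W)$. Its mean over $P$ is zero, since $\mathbf 1^\top\nabla A(W)=0$. Expanding the square gives
$$\mathbb E_P\,V(PW)=\tfrac12\|b\|^2+\tfrac12\|\nabla A(W)\|^2 .$$
The map $W\mapsto PW$ is orthogonal, so it commutes with ball averaging. If $X$ is a probe for $F$, then $P^\top X(PW)$ is therefore a probe for $A$ with the same bound on its bias.

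Normalize with $S=R\ge B$. Lemma B.1(ii) or Lemma C.1 bounds the second moment uniformly in $W$ by $O((d+d^2\nu^2)/\rho^2)$, where $\nu=0$ for exact queries. So Proposition B.5 applies to $A$ with $a=0$ and $\sigma=0$. It estimates $\nabla A$ at any point of norm at most $R$ with expected error $\eta$, using $(d+d^2\nu^2)\,\mathrm{poly}(R/\eta)$ probes, provided $\nu\le1/\mathrm{poly}(R/\eta)$.

*Step 2: a linear system for $b$.* Let $\Sigma=\frac1n\sum_jh_jh_j^\top$ and
$$\mathcal S(U)=\Big(I-\frac1N\mathbf{11}^\top\Big)U\Sigma .$$
Then $0\preceq\mathcal S\preceq I$ and $\nabla^2F(0)=\mathcal S/N$.

The third derivative of log-sum-exp in a direction $v$ is a third central moment of the entries of $v$, so it is $O(\|v\|^3)$. Hence $\nabla^2F$ and $\nabla V=\nabla^2F\,\nabla F$ are $O(1)$-Lipschitz. We can thus estimate both of the following with expected error $O(N\eta)$.

- The vector $\mathcal Sb=N\nabla V(0)$. Normalize with $S=2$ and average $O((d+d^2\nu^2)\eta^{-4})$ probes of radius $\eta$ at $0$.
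- The vector $\mathcal SU$, for any $\|U\|\le1$. Since $\mathcal SU=N\nabla A(\eta U)/\eta+O(N\eta)$, it suffices to use Step 1 with accuracy $\eta^2$.

*Step 3: solving the system.* Starting from $b_0=0$, iterate
$$b_{i+1}=\mathrm{clip}_1\big(b_i+\widehat{\mathcal Sb}-\widehat{\mathcal Sb_i}\big),$$
where hats denote the estimates of Step 2. The error-free iterates are $b_i^\circ=b-(I-\mathcal S)^ib$, and they have norm at most $\|b\|\le1$. Both $I-\mathcal S$ and $\mathrm{clip}_1$ are non-expansive, so $\mathbb E\|b_m-b_m^\circ\|=O(mN\eta)$.

No lower bound on the spectrum of $\Sigma$ is needed. Write $b=E^\top Z$, where $E$ has rows $(\mathbf 1/N-\mathbf e_{y_j})^\top/\sqrt n$ and $Z$ has rows $h_j^\top/\sqrt n$. Then $\|E\|\le1$ and $Z^\top Z=\Sigma$. Since $\mathbf 1^\top b=0$,
$$\|b-b_m^\circ\|=\|E^\top Z(I-\Sigma)^m\|\le\max_{0\le\lambda\le1}\sqrt\lambda\,(1-\lambda)^m\le m^{-1/2}.$$

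Take $m=\lceil\varepsilon^{-2}\rceil$ and $\eta=\varepsilon^3/N$. Adding $b_m$ to the estimate of $\nabla A(W)$ gives expected error $O(\varepsilon)$. The number of probes is $(d+d^2\nu^2)\,\mathrm{poly}(N,R,1/\varepsilon)$, and every requirement on $\nu$ is inverse polynomial in the same quantities. Under rule (1), each probe costs $O(\ell\log(2NR))$ rounds. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 5.** (i) Scale so that $L=1$. We first find an anchor. Starting at $x$, repeat
$$\theta^+=\theta-\frac\mu{10d}X(\theta),$$
using an exact probe of radius $\rho=\mu s(\theta)/2$, and stay at $\theta$ if $s(\theta)=0$. Since $H\succeq\mu I$, Lemma B.1 gives
$$\langle\nabla F,\mathbb EX\rangle\ge\mu s^2/2,\qquad\mathbb E\|X\|^2\le5ds^2 .$$
Let $F^\star=\min F$. By smoothness and $s^2\ge2\mu(F-F^\star)$,
$$\mathbb EF(\theta^+)-F^\star\le F(\theta)-F^\star-\frac{\mu^2s(\theta)^2}{40d}\le\Big(1-\frac{\mu^3}{20d}\Big)\big(F(\theta)-F^\star\big).$$
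Also $s^2\le2(F-F^\star)$. After $O(d\mu^{-3}\log\frac1{\mu\varepsilon})$ steps we therefore reach a point $a$ with $\mathbb Es(a)^2\le\varepsilon^3s(x)^2$.

If $s(a)>\varepsilon s(x)$, which has probability at most $\varepsilon$, output $0$. Otherwise $\|x-a\|\le2s(x)/\mu$. Apply Theorem 1 with $S=2s(x)/\mu$, $\ \sigma=\varepsilon s(x)$, and accuracy $\varepsilon\mu/2$. The total expected error is at most $3\varepsilon s(x)$, and we rescale $\varepsilon$.

(ii) Normalize with $S=LR$, which replaces $\chi$ by $\tilde\chi=\chi LR^2$, and take $\sigma=0$. The bounds (10) do not use convexity. By Markov's inequality, with probability $0.9$ we have both $\Phi(p_j)=O(1)$ and $\sqrt T\|e_j\|_{\mathcal H}=O(\varepsilon)$.

Since $H\succeq-\tilde\chi(s+\rho)^2I$, Lemma B.3 applies with $\lambda=\frac{\tilde\chi}M\sum_i(s(\zeta_i)+\rho)^2$. On the event above, (9) gives $\int\lambda=O(\tilde\chi)$. As $T=\varepsilon^{-2}$, the error is $e^{O(\tilde\chi)}O(\varepsilon)$. Rescaling $\varepsilon$ proves the claim. ∎

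## Appendix E: Lower Bounds

**Proof of Theorem 2.** In each part we draw $F$ at random, so it suffices to treat deterministic algorithms.

*Part 1.* Let $F(\theta)=\mathrm{hub}_\sigma(\|\theta-w\|)$ with $w$ uniform on the unit sphere, and let $x=a=0$. Then $\nabla F(x)=-\sigma w$ and $s(\theta)=\min(\sigma,\|\theta-w\|)$. Projecting the output onto the ball of radius $\sigma$ cannot increase the error, so assume it lies there.

Consider the run in which every answer is $\sigma$. It has fixed queries and a fixed output $g_0$. The true run agrees with it unless one of these queries $\theta$ satisfies $\|\theta-w\|<\sigma$. That forces $\langle w,\theta/\|\theta\|\rangle\ge\sqrt3/2$.

The spherical cap bound states that $\Pr[\langle w,u\rangle\ge t]\le e^{-dt^2/2}$ for a unit vector $u$. So the two runs differ with probability at most $Qe^{-3d/8}$. By symmetry $\mathbb E\|g_0+\sigma w\|\ge\sigma$, and this norm never exceeds $2\sigma$. The bound follows.

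*Part 2.* Use (12) with $w$ uniform on the unit sphere of $\mathbf e_1^\perp$, and assume $Q<d-1$. Each answer is a function of one linear measurement of $w$. Give the algorithm these measurements, which we may take to be along $Q$ adaptively chosen orthonormal directions.

Given the past, the unobserved component $w_\perp$ is uniform on a sphere in the unobserved subspace. If that subspace has dimension $m$, the next measurement removes a fraction $1/m$ of $\|w_\perp\|^2$ in expectation. At the end, therefore, $\mathbb E\|w_\perp\|^2=1-Q/(d-1)$. By the symmetry of $w_\perp$, the expected error is at least
$$\tfrac12\,\mathbb E\|w_\perp\|\ge\tfrac12\Big(1-\frac Q{d-1}\Big).$$
This exceeds $1/10$ when $Q<\frac45(d-1)$.

*Part 3.* It suffices to treat $d=2$, since $F$ can be constant in the other coordinates. Identify $\mathbb R^2$ with $\mathbb C$, and let $a=0$ and $x=1$. For $\zeta\in\mathbb C$ with $|\zeta|\le1/16$, set
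$$f_\zeta(y)=|y^2/2-\zeta| .$$
On $\{|y|\ge1/2\}$, its gradient is $\bar y\,(y^2/2-\zeta)/|y^2/2-\zeta|$. This has norm $|y|$ for every $\zeta$. On the same set,
$$f_\zeta(y)-f_0(y)=-\int_0^1\Big\langle\zeta,\frac{y^2/2-t\zeta}{|y^2/2-t\zeta|}\Big\rangle dt,$$
so this difference and its first two derivatives are $O(|\zeta|)$.

Fix a smooth function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $[r,r+h]\subset[1/2,1]$ and $\zeta=\pm\mathrm i\eta$, define
$$2F(y)=f_0(y)+\psi\Big(\frac{|y|-r}h\Big)\big(f_\zeta(y)-f_0(y)\big).$$
The Hessian of $2F$ is $I+O(\eta/h^2)$. Take $h$ to be a large constant times $\sqrt\eta$. Then $F$ is convex and $1$-smooth, with minimizer $0$.

Outside the annulus $r<|y|<r+h$, we have $s(y)=|y|/2$, whatever the sign of $\zeta$. Yet the two signs give gradients at $x$ that are at least $\eta$ apart.

Choose the sign uniformly, and choose the annulus uniformly among $m=\lfloor1/(2h)\rfloor$ disjoint ones. If $Q\le m/2$, the run in which every answer is $|y|/2$ misses the annulus with probability at least $1/2$. In that case it is the true run, and its output is independent of the sign. The expected error is thus at least $\eta/4$. Taking $\eta=5\varepsilon$ gives $Q>m/2=\Omega(\varepsilon^{-1/2})$. ∎
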